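\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}

\title{A Short Convergence Proof for the Noise-Tolerant\\ BFGS and L-BFGS Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Shi, Xie,
Byrd and Nocedal for BFGS and L-BFGS methods with bounded errors in the function and the
gradient. The original argument carries the line search conditions and the search angles
over from the observed function to the true one. We show that this transfer can be omitted:
after a constant shift, the observed function values themselves obey a linear recursion.
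The curvature bounds are obtained from the triangle and Cauchy--Schwarz inequalities, and
one estimate for a single update serves both BFGS and L-BFGS. The theorem is recovered with
its original neighborhoods and with an explicit rate.
\end{abstract}

\section{Introduction}

Quasi-Newton methods learn curvature from differences of gradients, and these differences
are easily spoiled by errors. Shi, Xie, Byrd and Nocedal \cite{SXBN} protect the BFGS and
L-BFGS updates by lengthening the differencing interval until a noise control condition
holds. Their main result \cite[Theorem 3.5]{SXBN} concerns strongly convex functions. It
says that the iterates approach a neighborhood of the solution at a linear rate, enter it
after finitely many steps, and stay in a slightly larger neighborhood from then on. Our aim
is to prove this theorem as simply as possible.

The task is to solve
\begin{equation}
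  \min_{x\in\mathbb R^d}\ \phi(x)
\end{equation}
when one can evaluate only approximations $f$ and $g$ of $\phi$ and $\nabla\phi$, with
errors at most $\epsilon_f$ and $\epsilon_g$.

The proof in \cite{SXBN}, the only one we know, has three stages. The first bounds the
curvature pairs, using an interpolation inequality and a case analysis. The second shows
that a fixed fraction of the search directions are well aligned with $-g$. It quotes Byrd
and Nocedal \cite{BN} for BFGS and estimates a condition number for L-BFGS. The third and
longest stage is imported from Xie et al.\ \cite{XBN}. There the Armijo--Wolfe conditions
for $f$ are converted into perturbed conditions for $\phi$ (Lemma 3.3 and Theorem 3.5), and
the angle with $g$ is converted into an angle with $\nabla\phi$ (Lemma 3.11). Four
auxiliary parameters are then used to obtain a decrease in $\phi$ (Theorem 3.13). Finally,
this decrease must be combined with the iterations at which $\phi$ may go up (Theorems
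3.16--3.18).

The difficulty in the third stage comes from following $\phi(x_k)$, which need not be
monotone. We follow instead
\[
  u_k=f(x_k)-\phi^*-\epsilon_f,\qquad \phi^*=\min\phi .
\]
This quantity never increases, the Armijo condition bounds its decrease directly, and it
lies below the true optimality gap by at most $2\epsilon_f$. The textbook proof of linear
convergence therefore applies to $u_k$. The error in the function is paid for once, at the
end, and we never have to show that a step reduces $\phi$.

Several of our tools come from earlier work. The use of the trace and determinant of the
BFGS matrix goes back to Powell \cite{Powell}, and to Liu and Nocedal \cite{LN} for L-BFGS.
Lemma~\ref{lem:update} below is the potential inequality of Byrd and Nocedal \cite{BN},
scaled as in Jin et al.\ \cite[Proposition 2]{JJM} and Ding et al.\ \cite[Lemma 2.3]{DJYZ}.
We prove it so that nothing is left to a citation. The lower bound on a noisy Wolfe step,
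and the observation that $\phi$ cannot rise by more than $2\epsilon_f$, are from
\cite{XBN}. Recursions for a true optimality gap shifted by a noise term appear in the
study of relaxed Armijo rules \cite{BBN,BCS}. Irwin and Haber \cite{IH} and Hamaguchi et
al.\ \cite{HMT} analyze other quasi-Newton methods with noise, and the latter also
telescope observed function values in part of their argument.

This work makes three simplifications: i) the recursion for $u_k$ replaces the whole
transfer argument; ii) the noise control condition is read as a bound on the
\emph{relative} error of a gradient difference, which gives the curvature bounds at once;
iii) L-BFGS is treated by one extra, hypothetical update, with no condition number
estimate. The proof of the theorem invokes no result of \cite{BN,SXBN,XBN}.

Section 2 recalls the method, and section 3 contains the entire proof. Section 4 derives
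two related facts that the proof does not need, and section 5 closes the paper.

\section{The Algorithm}

Fix $0<c_1<c_2<1$ and $c_3>0$. We write $g_k=g(x_k)$ and use the Euclidean norm. Given a
direction $p_k$, the method of \cite{SXBN} looks for a steplength $\alpha_k>0$ and a
lengthening parameter $\beta_k>0$ such that
\begin{align}
 f(x_k+\alpha_kp_k)&\le f(x_k)+c_1\alpha_k g_k^Tp_k &&\text{(Armijo)},\label{armijo}\\
 g(x_k+\alpha_kp_k)^Tp_k&\ge c_2\,g_k^Tp_k &&\text{(Wolfe)},\label{wolfe}\\
 (g(x_k+\beta_kp_k)-g_k)^Tp_k&\ge 2(1+c_3)\epsilon_g\|p_k\|
   &&\text{(noise control)}.\label{noise}
\end{align}
We describe it in terms of the Hessian approximations $B_k$, whose inverses are the
matrices $H_k$ of \cite{SXBN}. The BFGS update of $B\succ0$ by a pair $(s,y)$ with
$s^Ty>0$ is the positive definite matrix \cite[section 6.1]{NW}
\begin{equation}\label{update}
  B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.
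\end{equation}

\medskip\noindent
\textbf{Algorithm 2.1} (\cite{SXBN}). Choose $x_0$ and $B_0\succ0$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Set $p_k=-B_k^{-1}g_k$.
\item Search for $\alpha_k$ satisfying \eqref{armijo}--\eqref{wolfe}. If none is found,
  take any $\alpha_k$ with $f(x_k+\alpha_kp_k)\le f(x_k)$. Set $x_{k+1}=x_k+\alpha_kp_k$.
\item Choose $\beta_k$ satisfying \eqref{noise}, and set $s_k=\beta_kp_k$ and
  $y_k=g(x_k+s_k)-g_k$.
\item (BFGS) Obtain $B_{k+1}$ by updating $B_k$ with $(s_k,y_k)$.\\
  (L-BFGS with memory $t$) Obtain $B_{k+1}$ by updating $(y_k^Ty_k/s_k^Ty_k)I$ with the
  latest $\min\{t,k+1\}$ pairs in turn.
\end{enumerate}

As in \cite{SXBN}, we consider infinite runs, so $g_k\ne0$ for all $k$. (If $g_k=0$, then
$\|\nabla\phi(x_k)\|\le\epsilon_g$, and $x_k$ already lies in the set $\mathcal N_1$
defined below.) Since $g_k^Tp_k<0$, both outcomes of step 2 give
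\begin{equation}\label{monotone}
  f(x_{k+1})\le f(x_k).
\end{equation}

\section{Convergence Analysis}

The following assumptions, which are those of \cite{SXBN}, hold in the rest of the paper.

\begin{assumption}\label{as:phi}
The objective $\phi$ is $m$-strongly convex and $\nabla\phi$ is $M$-Lipschitz, where
$0<m\le M$.
\end{assumption}

\begin{assumption}\label{as:noise}
For every $x\in\mathbb R^d$, we have $|f(x)-\phi(x)|\le\epsilon_f$ and
$\|g(x)-\nabla\phi(x)\|\le\epsilon_g$.
\end{assumption}

Minimizing both sides of
$\phi(z)\ge\phi(x)+\nabla\phi(x)^T(z-x)+\frac m2\|z-x\|^2$ over $z$ gives the familiar
bound
\begin{equation}\label{PL}
  \phi(x)-\phi^*\le\frac{\|\nabla\phi(x)\|^2}{2m}.
\end{equation}

\textit{Notation.} Let $\theta_k$ be the angle between $p_k$ and $-g_k$, so that
$\cos\theta_k>0$. It is also the angle between $s_k$ and $B_ks_k=-\beta_kg_k$. The set of
``good iterates'' is $J(\gamma)=\{k:\cos\theta_k\ge\gamma\}$. We use the constants
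\[
  \eta=\frac1{1+c_3}<1,\qquad \mu=\frac m{1+\eta},\qquad
  L=\frac{M^2}{(1-\eta)^2\mu},\qquad \lambda=\frac\mu L<1 .
\]

We begin with the curvature pairs.

\begin{lemma}\label{lem:pairs}
Every pair $(s,y)=(s_k,y_k)$ produced by Algorithm 2.1 satisfies
\begin{equation}\label{pairs}
  \mu\le\frac{s^Ty}{s^Ts}\le\frac{y^Ty}{s^Ty}\le L .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde y=\nabla\phi(x_k+s)-\nabla\phi(x_k)$. By Assumption~\ref{as:noise} and
\eqref{noise},
\begin{equation}\label{relative}
  \|y-\tilde y\|\le2\epsilon_g\le\eta\,\frac{s^Ty}{\|s\|}\le\eta\|y\| .
\end{equation}
Hence $m\|s\|^2\le s^T\tilde y\le(1+\eta)s^Ty$ and
$(1-\eta)\|y\|\le\|\tilde y\|\le M\|s\|$. These give the outer inequalities in
\eqref{pairs}, and the middle one is Cauchy--Schwarz.
\end{proof}

Next we examine a single update. For $B\succ0$, define
\[
  W(B)=\det(B/L)\,\exp\big(d-\tr(B/L)\big),
\]
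a multiplicative form of the potential in \cite{BN}. It is the product of $\xi e^{1-\xi}$
over the eigenvalues $\xi$ of $B/L$. Since $\xi\le e^{\xi-1}$, we have $0<W(B)\le1$.

\begin{lemma}\label{lem:update}
Let $B_+$ be the update of any $B\succ0$ by a pair satisfying \eqref{pairs}, and let
$\theta$ be the angle between $s$ and $Bs$. Then
\begin{equation}\label{onestep}
  W(B_+)\cos^2\theta\ge\lambda\,W(B).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{update}, $B^{-1}B_+=I+UV^T$ with $U=[\,s,\ B^{-1}y\,]$ and
$V=[\,-Bs/s^TBs,\ y/s^Ty\,]$. Therefore
\[
  \frac{\det B_+}{\det B}=\det(I+V^TU)
  =\det\begin{pmatrix}0&-s^Ty/s^TBs\\ 1&1+y^TB^{-1}y/s^Ty\end{pmatrix}
  =\frac{s^Ty}{s^TBs}.
\]
Put $\xi=\|Bs\|^2/(L\,s^TBs)$. Taking traces in \eqref{update} and using \eqref{pairs}
gives $\tr(B_+/L)\le\tr(B/L)-\xi+1$. Thus
\[
  \frac{W(B_+)}{W(B)}\ge\frac{s^Ty}{s^TBs}\,e^{\xi-1}
  \ge\frac{\mu\|s\|^2}{s^TBs}\,\xi=\frac{\lambda}{\cos^2\theta}.\qedhere
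\]
\end{proof}

This one inequality supplies the good iterates for both methods.

\begin{lemma}\label{lem:good}
For either variant of Algorithm 2.1 and every $q\in(0,1)$, there is a $\gamma>0$ with
\begin{equation}\label{good}
  |J(\gamma)\cap[0,k-1]|\ge qk\qquad\text{for all }k\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
We first find $\omega\in(0,1)$ such that
\begin{equation}\label{product}
  \prod_{j<k}\cos^2\theta_j\ge\omega^k\qquad\text{for all }k\ge1 .
\end{equation}
For BFGS, chaining \eqref{onestep} shows that the product is at least
$\lambda^kW(B_0)/W(B_k)\ge\lambda^kW(B_0)$, so we take $\omega=\lambda W(B_0)$.

For L-BFGS, apply \eqref{onestep} to the update of $B_j$ by $(s_j,y_j)$, although the
method does not perform it. Since $W\le1$, this gives $\cos^2\theta_j\ge\lambda W(B_j)$.
For $j\ge1$, the matrix $B_j$ arises by at most $t$ updates from some $\sigma I$ with
$\mu\le\sigma\le L$. By \eqref{onestep} again,
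$W(B_j)\ge\lambda^tW(\sigma I)\ge\lambda^{t+d}$. So every factor in \eqref{product} is at
least $\omega=\lambda^{t+d+1}W(B_0)$.

Now define $\gamma>0$ by $\gamma^2=\omega^{1/(1-q)}$. If $b$ of the indices $j<k$ lie
outside $J(\gamma)$, then \eqref{product} gives $\omega^k\le\gamma^{2b}=\omega^{b/(1-q)}$.
Hence $b\le(1-q)k$.
\end{proof}

We are ready for the main result. In \cite[Theorem 3.5]{SXBN}, the target neighborhood is
defined by the gradient tolerance
\begin{equation}\label{rstar}
  r^*=\frac1\gamma\max\Big\{C_f\sqrt{M\epsilon_f},\ C_g\,\epsilon_g\Big\},
\end{equation}
where the constants, called $A$ and $B$ there, are
\begin{align*}
 C_f&=\max\left\{\frac{16\sqrt2}{\sqrt{(c_2-c_1)(4-c_1-3c_2)}},\
       \frac8{\sqrt{c_1(1-c_2)}}\right\},\\
 C_g&=\max\left\{\frac8{1-c_2},\ \frac{8(1+c_1)}{c_2-c_1}+6\right\}.
\end{align*}
That theorem is the case $r=r^*$ of the following one.

\begin{theorem}\label{thm:main}
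Let Assumptions \ref{as:phi} and \ref{as:noise} hold, and let $\{x_k\}$ be the iterates of
either variant of Algorithm 2.1. Take $q\in(0,1)$, any $\gamma>0$ satisfying \eqref{good},
and any $r\ge8\epsilon_g/((1-c_2)\gamma)$. Set
\[
  \mathcal N_1=\{x:\|\nabla\phi(x)\|\le r\},\qquad
  \mathcal N_2=\Big\{x:\phi(x)\le2\epsilon_f+\max_{z\in\mathcal N_1}\phi(z)\Big\},
\]
and $K=\inf\{k:x_k\in\mathcal N_1\}$. Suppose that $\alpha_k$ satisfies
\eqref{armijo}--\eqref{wolfe} whenever $k\in J(\gamma)$ and $x_k\notin\mathcal N_1$. Put
\[
  \zeta=c_1(1-c_2)\gamma^2\,\frac mM,\qquad \rho=(1-\zeta)^q .
\]
Then $\rho\in(0,1)$ and
\begin{equation}\label{rate}
  \phi(x_k)-\phi^*\le\rho^k(\phi(x_0)-\phi^*)+2\epsilon_f\qquad\text{for all }k\le K .
\end{equation}
If $r>0$, then $K$ is finite. Finally, $x_k\in\mathcal N_2$ for all $k\ge K$.
\end{theorem}

\begin{proof}
By strong convexity, $\mathcal N_1$ is nonempty and compact, so $\mathcal N_2$ is well
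defined. As $J(\gamma)$ is nonempty, $\gamma\le1$, and so $\zeta,\rho\in(0,1)$.

\emph{Decrease in $f$.} Let $k\in J(\gamma)$ with $k<K$, and write
$G=\|\nabla\phi(x_k)\|$. Since $G>r$, we have $\epsilon_g\le\frac18(1-c_2)\gamma G$. The
observed rate of descent along $p_k$ therefore satisfies
\begin{equation}\label{slope}
  D:=-\frac{g_k^Tp_k}{\|p_k\|}\ge\gamma\|g_k\|\ge\gamma(G-\epsilon_g)\ge\tfrac78\gamma G .
\end{equation}
Let $\ell=\alpha_k\|p_k\|$. The Wolfe condition gives
$(1-c_2)D\le\|g_{k+1}-g_k\|\le M\ell+2\epsilon_g$, so that
$M\ell\ge\frac58(1-c_2)\gamma G$. Since $\frac78\cdot\frac58>\frac12$, the Armijo
condition yields
\begin{equation}\label{decrease}
  f(x_k)-f(x_{k+1})\ge c_1\ell D\ge\frac{c_1(1-c_2)\gamma^2}{2M}\,G^2
  =\zeta\,\frac{G^2}{2m}.
\end{equation}

\emph{Linear rate.} Let $u_k=f(x_k)-\phi^*-\epsilon_f$. By Assumption~\ref{as:noise},
\begin{equation}\label{sandwich}
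  u_k\le\phi(x_k)-\phi^*\le u_k+2\epsilon_f\qquad\text{for all }k .
\end{equation}
For $k\in J(\gamma)$ with $k<K$, \eqref{PL} and \eqref{sandwich} give $G^2/(2m)\ge u_k$,
so $u_{k+1}\le(1-\zeta)u_k$ by \eqref{decrease}. For all other $k$, $u_{k+1}\le u_k$ by
\eqref{monotone}. The multipliers are positive, so these inequalities can be chained
whatever the signs of the $u_k$. With $n_k=|J(\gamma)\cap[0,k-1]|\ge qk$, we obtain for
$k\le K$
\[
  u_k\le(1-\zeta)^{n_k}u_0\le(1-\zeta)^{n_k}(\phi(x_0)-\phi^*)
  \le\rho^k(\phi(x_0)-\phi^*).
\]
Together with \eqref{sandwich}, this is \eqref{rate}.

\emph{Entering $\mathcal N_1$.} Suppose $r>0$ and $K=\infty$. By \eqref{decrease}, the
nonincreasing sequence $f(x_k)$ drops by at least $\zeta r^2/(2m)$ at each of the
infinitely many indices in $J(\gamma)$. This contradicts $f\ge\phi^*-\epsilon_f$.

\emph{Remaining in $\mathcal N_2$.} For $k\ge K$, \eqref{monotone} gives
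\[
  \phi(x_k)\le f(x_k)+\epsilon_f\le f(x_K)+\epsilon_f\le\phi(x_K)+2\epsilon_f .
\]
Since $x_K\in\mathcal N_1$, it follows that $x_k\in\mathcal N_2$.
\end{proof}

\textit{Remark 1.} We have $r^*>0$ unless $\epsilon_f=\epsilon_g=0$. That case is tacitly
excluded in \cite{SXBN}, whose curvature lemma assumes $\epsilon_g>0$, and the claim
$K<\infty$ is false in it. Indeed, take $f=\phi=x^2/2$ on $\mathbb R$, $g=\phi'$ and
$x_0=B_0=1$. Then $B_k=1$, the steplength $\alpha_k=1-c_2$ satisfies
\eqref{armijo}--\eqref{wolfe}, and $x_k=c_2^k$ never reaches $\mathcal N_1=\{0\}$. So the
condition $r>0$ loses nothing.

\section{Two Complements}

The proof of the theorem is complete. The analysis in \cite{SXBN,XBN} yields two further
facts along the way, and we show here that both also have short proofs.

\subsection{Existence of Armijo--Wolfe Steplengths}

Like \cite[Theorem 3.5]{SXBN}, Theorem~\ref{thm:main} assumes that the line search
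succeeds at good iterates outside $\mathcal N_1$. This assumption becomes more demanding
as $r$ decreases. For $r=r^*$, an acceptable steplength always exists, as first shown in
\cite[Theorems 3.4 and 3.13]{XBN}. This is the only place where we use the size of the
term $\sqrt{M\epsilon_f}$ in \eqref{rstar}.

\begin{proposition}
If $k\in J(\gamma)$ and $G=\|\nabla\phi(x_k)\|>r^*$, then some $\alpha_k>0$ satisfies
\eqref{armijo}--\eqref{wolfe}.
\end{proposition}

\begin{proof}
Put $\delta=c_2-c_1$ and $c=c_2-\delta/4$. Then $1-c\ge\delta/4$, $C_g\ge8/\delta+1$ and
$C_f^2\ge128/(\delta(1-c))$. The derivation of \eqref{slope} applies, and gives
$D\ge\gamma G-\epsilon_g$ and $D\ge\gamma G/2>0$. Hence
\[
  \epsilon_g\le\frac{\delta D}8\le\frac{(1-c)D}2,\qquad
  D^2\ge\frac{32M\epsilon_f}{\delta(1-c)} .
\]
Let $v=p_k/\|p_k\|$ and $h(\ell)=\phi(x_k+\ell v)$. The derivative $h'$ is increasing,
unbounded above and $M$-Lipschitz, and $h'(0)\le-D+\epsilon_g\le-cD-(1-c)D/2$. So
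$h'(\ell)=-cD$ for some $\ell\ge(1-c)D/(2M)$. Take $\alpha_k=\ell/\|p_k\|$. Then
$g(x_k+\ell v)^Tv\ge-cD-\epsilon_g\ge-c_2D$, which is \eqref{wolfe}. By convexity,
\[
  f(x_k+\ell v)-f(x_k)\le\ell h'(\ell)+2\epsilon_f
  =-c_1D\ell-\tfrac34\delta D\ell+2\epsilon_f .
\]
Since $\frac34\delta D\ell\ge3\delta(1-c)D^2/(8M)\ge12\epsilon_f$, this gives
\eqref{armijo}.
\end{proof}

\subsection{A Smaller Curvature Constant}

Our $\mu$ equals the lower curvature bound in \cite{SXBN}, while our $L$ is larger than
the upper bound $(1+1/c_3)M$ obtained there. This does not weaken
Theorem~\ref{thm:main}, which admits every $\gamma$ satisfying \eqref{good}. The smaller
constant can be recovered by reflecting $s$ in the line spanned by $y$.

\begin{proposition}
Lemma~\ref{lem:pairs} remains true with $L=M/(1-\eta)=(1+1/c_3)M$.
\end{proposition}

\begin{proof}
A convex function with $M$-Lipschitz gradient satisfies $\|\tilde y\|^2\le Ms^T\tilde y$
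\cite[Theorem 2.1.5]{Nesterov}; equivalently, $\|\tilde y-\frac M2s\|\le\frac M2\|s\|$.
Let $\tau=y^Ty/s^Ty$ and $w=2y/\tau-s$. Then $\|w\|=\|s\|$ and $w^Ty=s^Ty$, so
\eqref{relative} gives
\[
  (1-\eta)\,s^Ty\le w^T\tilde y\le\frac M2\big(w^Ts+\|s\|^2\big)=\frac M\tau\,s^Ty .
\]
Thus $\tau\le M/(1-\eta)$.
\end{proof}

\section{Final Remarks}

The noise-tolerant BFGS and L-BFGS methods can be analyzed with little more effort than
their classical counterparts. Gradient errors act as small relative perturbations: of
$y_k$ because of the noise control condition, and of $g_k$ as long as $x_k$ is outside
$\mathcal N_1$. Function errors determine whether the line search can succeed, but once it
does, they play no role in the estimate for that step. They enter the rate only through
the comparison \eqref{sandwich} between the observed and true optimality gaps.

\end{document}
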